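# THE NUMBER OF RETURNS TO A FACE IN CONCAVE MAXIMIZATION WITH BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The active set algorithms of Friedlander and Martínez (1992) leave a face of the box when they can exclude from the future iterates a ball whose radius is the diameter of the face divided by a parameter $M$. The original analysis allows a face of dimension $\eta$ to be left $[2(M+1)\sqrt\eta\,]^\eta$ times. We prove that, for $M\ge4$, the worst case lies between $(M/35)^{(\eta+1)/2}/(2\sqrt\eta)$ and $\eta(2M)^{(\eta+1)/2}$. The lower bound holds for every implementation that searches inside the faces along the gradient and uses bounded step multipliers. It comes from a smooth, strongly concave, nondegenerate but ill-conditioned problem in $O(\eta\log M)$ variables. If such an implementation also obtains, on leaving a face, a fixed fraction of the increase guaranteed by the Lipschitz constant, there is a sharp threshold. The worst case is then bounded independently of $\eta$ for $M<4$, of order $\eta$ for $M=4$, and exponential in $\eta$ for $M>4$.*

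**Keywords:** Box constraints; active set methods; chopped gradient; lower bounds.

## 1. INTRODUCTION

We consider the problem

$$
\text{Maximize } f(z)\quad\text{s.t. } z\in\Omega, \tag{1.1}
$$

where $\Omega\subset\mathbb R^n$ is a box and $f$ is concave with a Lipschitz continuous gradient. An active set method for (1.1) works on one face of $\Omega$ at a time. If it releases constraints before maximizing $f$ on the current face, it may come back to that face, and the leaving rule has to limit these returns.

In [9], Friedlander and Martínez gave a rule under which no return is possible. In [10] they relaxed it by means of a parameter $M$. A face is left when the next iterate can be made better than all points of the face within distance $D$ of the current one, where $D$ is the diameter of the face divided by $M$. Packing balls, they showed that a face of dimension $\eta$ is left in this way at most

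$$
[\,2(M+1)\sqrt\eta\,]^{\eta} \tag{1.2}
$$

times. They stressed that (1.2) depends neither on $f$ nor on the box, and reported their best results, in general, for $M\approx100$.

We know of no later improvement of (1.2) for this class of functions, and of no lower bound. Related leaving rules were developed in [11, 7, 3]. Bounds on the time needed to identify the active set, such as [16], depend on the conditioning and on a nondegeneracy margin. The exponential lower bounds of [6, 2] concern a pivoting method applied to objectives that are not concave.

This paper determines how far (1.2) can be improved. The first result is that the true worst case is $M^{(\eta+1)/2}$, up to a factor $C^\eta$ with $C$ absolute (Theorems 3.1 and 4.2). Thus the factor $\eta^{\eta/2}$ can be removed and the exponent of $M$ can be lowered to $(\eta+1)/2$, but no further. The lower bound needs no adversarial directions. It holds for ordinary gradient steps with bounded multipliers. For fixed $M>4$, such an implementation can be forced to leave one and the same face a number of times that is exponential in the number of variables.

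The second result locates the value of $M$ at which this behaviour starts. For the implementation that uses gradient steps and the leaving step from the analysis in [10], the worst-case number of exits from a face of dimension $\eta$ is, for fixed $M$,

$$
\Theta(1)\ \text{ if } M<4,\qquad \Theta(\eta)\ \text{ if } M=4,\qquad e^{\Theta(\eta)}\ \text{ if } M>4 .
$$

The reason is that exit points far apart in time are separated by almost $2D$, twice what the rule was designed to give. At $M=4$ this distance equals the circumradius of the face.

Several tools are borrowed. The sequences called chains below are the convexly separated sequences of Artstein, Milman, Szarek and Tomczak-Jaegermann [1]. We count them by a cap argument in the manner of Dudley [8] and Bronshtein and Ivanov [5], and construct them by Gilbert's greedy method [12]. The three regimes are analogous to those of spherical codes at the right angle (see Rankin [18]). Widely separated weights were used to steer gradient methods in [13], and [4] steers algorithms by prescribing level sets. The main new step is Theorem 4.1, which forces the algorithms to follow an arbitrary $2D$-chain with only logarithmically many additional variables.

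### Notation

$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $\|\cdot\|_1$ is the 1-norm, and $s_+=\max\{s,0\}$.

$B(p,r)$ is a closed ball, and $\omega_d$ is the volume of the unit ball of $\mathbb R^d$, with $\omega_0=1$.

## 2. THE ALGORITHMS

### General Hypotheses

The box $\Omega$ is compact and has nonempty interior, and $P$ is the projection onto it. The function $f$ is concave, and $g=\nabla f$ is $L$-Lipschitz on $\Omega$. Consequently,

$$
f(z')\ge f(z)+\langle g(z),z'-z\rangle-\tfrac L2\|z'-z\|^2\qquad(z,z'\in\Omega). \tag{2.1}
$$

We also use the Baillon–Haddad theorem in the following form [17, Theorem 3.1]: on an open convex set, an $L$-Lipschitz gradient of a convex function is $1/L$-cocoercive. By continuity, this gives

$$
\langle g(z)-g(z'),z'-z\rangle\ge\tfrac1L\|g(z)-g(z')\|^2\qquad(z,z'\in\Omega). \tag{2.2}
$$

The open face $F_I$ consists of the points whose set of active bounds is exactly $I$. For $z\in F_I$, the *internal gradient* $g_I(z)$ keeps the free components of $g(z)$ and sets the others to zero. The *chopped gradient* $g_I^c(z)$ keeps only the components that belong to fixed variables and point into the box. We put $g_p=g_I+g_I^c$. The least width of a variable fixed on $F_I$ is $\gamma_I$, and

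$$D=\operatorname{diam}(F_I)/M.$$

The parameters are $M\ge1$, $\sigma\in(0,2/L)$ and $\theta,\alpha\in(0,1)$. In [10], $M$ is an integer; we allow real values. Both algorithms stop if $g_p(z)=0$. We restate them, merging the two cases of the original leaving test into one inequality.

**ALGORITHM 2.1:** Given $z\in F_I$, put $e(z)=g_I^c(z)$ and $c(z)=\min\{\|e(z)\|,L\gamma_I\}$. The next iterate $z^+$ is obtained by the first applicable rule.

*Exit.* If

$$
c(z)^2>2DL\,\|g_I(z)\|, \tag{2.3}
$$

take $z^+=P(z+\lambda e(z))$, with $\lambda>0$ such that

$$
f(z^+)>f(z)+D\|g_I(z)\|. \tag{2.4}
$$

*Boundary step.* If $z+\sigma g_I(z)\notin F_I$, take $z^+=z+\lambda g_I(z)$ with the largest feasible $\lambda$. Here $\lambda\le\sigma$, and the dimension of the face decreases.

*Armijo step.* Try steps $s$ parallel to $F_I$ with $\langle s,g_I(z)\rangle\ge\theta\|s\|\,\|g_I(z)\|$. The first trial is feasible and has length at least $\sigma\|g_I(z)\|$. Each further trial multiplies the length by a factor in $[0.1,0.9]$. Take $z^+=z+s$ as soon as $f(z+s)\ge f(z)+\alpha\langle g_I(z),s\rangle$.

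**ALGORITHM 2.2:** Proceed in the same way with $e(z)=g_p(z)$. An exit now requires, besides (2.3), that $g_I^c(z)\ne0$ and $z+\gamma_Ig_p(z)/\|g_p(z)\|\in\Omega$.

A *run* is any sequence generated by one of these algorithms. The values of $f$ increase along a run, and the exits are exactly the iterations that leave the closure of the current face. A vertex cannot be visited twice, so we count exits only from faces of dimension $\eta\ge1$.

We distinguish two classes of runs. A run is **$\beta$-regular**, for $0<\beta\le1$, if each exit satisfies

$$
f(z^+)\ge f(z)+\beta\,\frac{c(z)^2}{2L}. \tag{2.5}
$$

By (2.1), the multiplier $\lambda=c(z)/(L\|e(z)\|)$ gives (2.5) with $\beta=1$. This is the multiplier used in [10] to prove that (2.4) can be met. Any search that does at least as well is also 1-regular.

A run is a **$\Lambda$-gradient run**, for $\Lambda\ge2/L$, if all Armijo trials have the form $\lambda g_I(z)$ and all accepted multipliers, including those of exits, are at most $\Lambda$. By (2.1), a rejected trial has $\lambda>2(1-\alpha)/L$. Hence every Armijo step of such a run has

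$$
\lambda\ge\lambda_0:=\min\{\sigma,(1-\alpha)/(5L)\}. \tag{2.6}
$$

The *basic implementation* tries $\sigma g_I(z)$ first, halves rejected steps, and exits with $\lambda=c(z)/(L\|e(z)\|)$. Its runs belong to both classes.

Finally, a sequence $p_1,\dots,p_N$ is a **$\delta$-chain** if there are unit vectors $u_1,\dots,u_N$ with

$$
\langle u_i,p_j-p_i\rangle>\delta\qquad(i<j). \tag{2.7}
$$

## 3. UPPER BOUNDS

This section establishes two theorems, valid for both algorithms.

**THEOREM 3.1:** *If $M\ge2$, every run makes at most $\eta(2M)^{(\eta+1)/2}$ exits from a face of dimension $\eta\ge1$.*

**THEOREM 3.2:** *There is an absolute constant $C$ such that the number of exits of a $\beta$-regular run from a face of dimension $\eta\ge1$ is at most*

$$
\frac{C}{\sqrt\beta\,(4-M)}\quad\text{if }1\le M<4,\qquad\qquad \frac{C\eta}{\beta}\quad\text{if }M=4 .
$$

We need three lemmas. In the first two, $y_1,\dots,y_N\in F_I$ are points from which exits are made, in chronological order. We write

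$$d_i=g_I(y_i),\qquad c_i=c(y_i),\qquad \Delta_i=f(y_N)-f(y_i).$$

**LEMMA 3.1:** *For $i<N$ we have $d_i\ne0$ and*

$$
\Delta_i\le MD\|d_i\|,\qquad \Delta_{i+1}\le(1-1/M)\Delta_i. \tag{3.1}
$$

*The points $y_i$ form a $D$-chain, with $u_i=d_i/\|d_i\|$ for $i<N$.*

*Proof:* For $i<j$, concavity, monotonicity and (2.4) give

$$\langle d_i,y_j-y_i\rangle\ge f(y_j)-f(y_i)>D\|d_i\|.$$

So $d_i\ne0$ and (2.7) holds. The case $j=N$ gives the first inequality of (3.1). The case $j=i+1$ gives $\Delta_i-\Delta_{i+1}>D\|d_i\|\ge\Delta_i/M$. $\square$

**LEMMA 3.2:** *If the run is $\beta$-regular and $M\le4$, then, for $i<j<N$,*

$$
\langle u_i,y_j-y_i\rangle\ge2D\Big(1-6\beta^{-1/2}(3/4)^{(j-i)/2}\Big). \tag{3.2}
$$

*Proof:* By (2.3), $MD\|d_k\|\le2c_k^2/L$ for every $k$. Therefore (2.5) and (3.1) imply

$$\frac{\beta c_j^2}{2L}\le\Delta_j\le(3/4)^{j-i}\,\frac{2c_i^2}{L}.$$

Thus $r=c_j/c_i$ satisfies $r\le2\beta^{-1/2}(3/4)^{(j-i)/2}$.

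On $F_I$, the vector $e(z)$ is the projection of $g(z)$ onto a fixed closed convex cone. Hence $|c_i-c_j|\le\|g(y_i)-g(y_j)\|$, and (2.2) yields

$$
\langle d_i,y_j-y_i\rangle\ge\frac{(c_i-c_j)^2}{L}-MD\|d_j\|\ge\frac{c_i^2}{L}(1-2r-r^2).
$$

If $r\le1/3$, the right side is at least $2D\|d_i\|(1-3r)$ by (2.3), and (3.2) follows. If $r>1/3$, the right side of (3.2) is negative and the left side is positive. $\square$

The next lemma is purely geometric. Its proof starts with a weighted version of the perceptron estimate [15].

**LEMMA 3.3:** *Let $y_1,\dots,y_K$ lie in the unit ball of $\mathbb R^\eta$ and let $u_1,\dots,u_K$ be unit vectors. Suppose that*

$$\langle u_k,y_j-y_k\rangle\ge1+s-\varepsilon_{k-j}\qquad(j<k),$$

*where $s\ge0$, $\varepsilon_l\ge0$ and $\sum_{l\ge1}\varepsilon_l\le E$. Put $H=5(1+2E)$. Then $K\le C'H^2\eta$ for an absolute constant $C'$. If $s>0$, then also $K\le2+16H/s$.*

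*Proof:* We may assume $K\ge2$. Let $r_k=u_k+y_k$. Since $\|r_k\|^2\le2+2\langle u_k,y_k\rangle$,

$$
b_{kj}:=\langle u_k,y_j\rangle+\varepsilon_{k-j}\ge s+\tfrac12\|r_k\|^2\ge0\qquad(j<k). \tag{3.3}
$$

For $k\ge2$ define

$$S_k=\sum_{j<k}j\,y_j,\qquad W_k=\frac{k(k-1)}2,\qquad B_k=\sum_{j<k}j\,b_{kj}.$$

Then $B_k\ge W_k\|r_k\|^2/2$ and $\langle u_k,S_k\rangle\ge B_k-kE$. Moreover,

$$\langle r_k,S_k\rangle\le\frac25W_k\|r_k\|^2+\frac{5\|S_k\|^2}{8W_k}\le\frac45B_k+\frac{5\|S_k\|^2}{8W_k}.$$

We expand $S_{k+1}=S_k+ky_k$ and use $y_k=r_k-u_k$ in the cross term. This gives

$$\|S_{k+1}\|^2\le\Big(1+\frac5{2(k-1)}\Big)\|S_k\|^2-\frac25kB_k+(1+2E)k^2 .$$

The first coefficient is at most $(k/(k-1))^{5/2}$. After division by $k^{5/2}$, these inequalities telescope. Since $\|S_2\|\le1$,

$$\frac25\sum_{k=2}^Kk^{-3/2}B_k\le2(1+2E)\sqrt K,\qquad\text{and so}\qquad\sum_{k=2}^KB_k\le HK^2 .$$

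Let $J=\{k:K/2<k\le K\}$ and $h=\#J\ge K/2$. For $k\in J$ we have $W_k\ge K^2/16$. It follows that

$$
\sum_{j,k\in J,\ j<k}b_{kj}\le4Hh,\qquad\sum_{k\in J}\|r_k\|^2\le32H. \tag{3.4}
$$

If $s>0$, (3.3) and (3.4) give $sh(h-1)/2\le4Hh$, which proves the second assertion.

For the first, let $G$ be the Gram matrix of $(u_k)_{k\in J}$ and let $X$ be its Frobenius norm. For $j<k$,

$$\langle u_k,u_j\rangle^2\le2\langle u_k,y_j\rangle^2+2\langle u_k,r_j\rangle^2,\qquad\langle u_k,y_j\rangle^2\le|\langle u_k,y_j\rangle|\le b_{kj}+\varepsilon_{k-j}.$$

Also $\sum_{k\in J}\langle u_k,r_j\rangle^2\le X\|r_j\|^2$, because $X$ bounds the largest eigenvalue of $G$. By (3.4),

$$X^2\le h+4(4H+E)h+128HX\le17Hh+128HX .$$

Hence $X^2\le34Hh+(128H)^2\le(34+128^2)H^2h$. The matrix $G$ has trace $h$ and rank at most $\eta$, so $h^2\le\eta X^2$. Therefore $h\le(34+128^2)H^2\eta$. $\square$

*Proof of Theorem 3.1:* Identify the affine hull of the face with $\mathbb R^\eta$, placing the origin at its centre. The face lies in $B(0,R)$, where $R=MD/2\ge D$. By Lemma 3.1, the exit points form a $D$-chain.

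Let $T_i$ be the circular cone with apex $y_i-Ru_i$, axis $u_i$, height $D$ and base radius $\sqrt{RD}$. It lies in $B(y_i,R)$, because $(R-D)^2+RD\le R^2$. The function $\langle u_i,\cdot-y_i\rangle$ is at most $D-R$ on $T_i$, and it exceeds $D-R$ on $B(y_j,R)$ for $j>i$. So the cones are disjoint subsets of $B(0,2R)$, and

$$N\cdot\frac{D}{\eta}\,\omega_{\eta-1}(RD)^{(\eta-1)/2}\le\omega_\eta(2R)^\eta .$$

As $\omega_\eta\le2\omega_{\eta-1}$, we obtain $N\le\eta\,2^{\eta+1}(R/D)^{(\eta+1)/2}=\eta(2M)^{(\eta+1)/2}$. $\square$

*Proof of Theorem 3.2:* Centre the face as above and divide all lengths in (3.2) by $R$, so that $2D$ becomes $4/M$. The points $y_{N-1},\dots,y_1$, in this reversed order, satisfy the hypothesis of Lemma 3.3 with

$$s=4/M-1,\qquad \varepsilon_l=24\beta^{-1/2}(3/4)^{l/2},\qquad E=156\beta^{-1/2}.$$

Both bounds follow. $\square$

## 4. LOWER BOUNDS

Throughout this section, $L,\sigma,\theta,\alpha$ and $\Lambda$ are arbitrary but fixed. As in [10], a problem is *nondegenerate* if, for each face $F_I$, the projection of $g$ onto the directions of $F_I$ has no zero on $\bar F_I\setminus F_I$.

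**THEOREM 4.1:** *Let $M\ge2$, let $Q\subset\mathbb R^\eta$ be a box, and put $D=\operatorname{diam}(Q)/M$. Let $p_1,\dots,p_N$ be a $2D$-chain in $\operatorname{int}Q$, and let $m=\lfloor\log_2N\rfloor+1$. There exist $\gamma>0$ and a function $f$ on $\Omega=Q\times[0,\gamma]^m$ such that:*

(i) *$f$ is $C^\infty$ and strongly concave, its gradient is $L$-Lipschitz, and the problem is nondegenerate;*

(ii) *every $\Lambda$-gradient run of Algorithm 2.1 or 2.2 that starts at $(p_1,0)$ makes at least $N$ exits from the face $\operatorname{int}Q\times\{0\}$.*

**THEOREM 4.2:** *Let $M\ge4$, $\eta\ge1$ and*

$$
N=\left\lceil\max\left\{\frac1{2\sqrt\eta}\Big(\frac M{35}\Big)^{\frac{\eta+1}2},\ \ \exp\Big(\frac\eta2\Big(1-\frac4M\Big)^2\Big),\ \ \frac\eta2+1\right\}\right\rceil. \tag{4.1}
$$

*There are a problem with property* (i) *in $\eta+\lfloor\log_2N\rfloor+1=O(\eta\log M)$ variables, a starting point, and a face of dimension $\eta$ from which every $\Lambda$-gradient run of either algorithm makes at least $N$ exits.*

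The idea of the construction is as follows. Write $z=(x,t)$, with $x\in Q$ and $t\in[0,\gamma]^m$. Each vertex of the small cube carries a copy of $Q$. The run leaves the copy $t=0$ near $p_i$ and crosses to a copy that it has never used. There it travels to $p_{i+1}$, and then it crosses back to $t=0$. The term of $f$ that causes this journey is confined to a neighbourhood of that copy, so it does not disturb later journeys.

### The construction

Scaling $f$ and the multipliers, we may assume $L=1$. Let $u_i$ be the unit vectors of the chain and put $\xi_i(x)=\langle u_i,x-p_i\rangle$. Choose $0<\rho<D/10$ so that $B(p_i,40\rho)\subset Q$ for all $i$, and $\xi_i(p_j)\ge2D+40\rho$ for $i<j$.

Let $C_i$ be the set of points within distance $30\rho$ of $\operatorname{conv}\{p_i,\dots,p_N\}$. These sets are at distance at least $10\rho$ from $\partial Q$, and

$$
\xi_j\ge2D+10\rho\quad\text{on }C_i\qquad(j<i). \tag{4.2}
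$$

Set

$$\gamma=\frac{\rho}{m+6},\qquad\kappa=\frac{2D}{2D+\rho/2}\in(0.9,1).$$

Let $\psi$ be the convex $C^1$ function that vanishes on $[2D+8\rho,\infty)$ and whose derivative is $-2$ on $(-\infty,4\rho]$, is $-1$ on $[5\rho,2D+7\rho]$, and is affine on the two remaining intervals. Then

$$
2D+\rho\le\psi\le2D+17\rho<3.7D\quad\text{on }[-2\rho,6\rho]. \tag{4.3}
$$

Choose distinct nonzero vertices $v_1,\dots,v_{N-1}$ of $[0,\gamma]^m$, with supports of nonincreasing size. Thus

$$
\operatorname{supp}v_j\not\subset\operatorname{supp}v_i\qquad(j<i). \tag{4.4}
$$

There are $K=2N-1$ stages. Stage $k$ takes place on the face $G_k=\operatorname{int}Q\times\{w_k\}$, where $w_{2i-1}=0$ and $w_{2i}=v_i$. For a vertex $w$, the function $\|t-w\|_1$ is affine on the small cube, and we extend it affinely outside. Define convex functions $A_1,\dots,A_K$ and affine functions $h_1,\dots,h_{K-1}$ by

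$$
\begin{aligned}
A_{2i-1}(x)&=\psi(\xi_i(x)), & h_{2i-1}(x,t)&=8\rho-\xi_i(x)+\|t-v_i\|_1,\\
A_{2i}(x)&=\exp\big(\|x-p_{i+1}\|^2/(D\rho)\big), & h_{2i}(x,t)&=3\rho-\xi_{i+1}(x)+\|t\|_1 .
\end{aligned}
$$

By (4.2),

$$
x\in C_i\ \Longrightarrow\ h_l(x,t)<0\text{ for }l\le2i-3,\ \text{ and }A_1,A_3,\dots,A_{2i-3}\text{ vanish near }x. \tag{4.5}
$$

Now consider the concave function

$$
f_0(x,t)=-\frac\kappa2\sum_{w\in\{0,v_1,\dots,v_{N-1}\}}\Big(\sum_{k:\,w_k=w}\varepsilon_kA_k(x)-\frac{\|t-w\|_1}{\sqrt m}\Big)_+^2-\frac12\sum_{k=1}^{K-1}a_k\,h_k(x,t)_+^2 . \tag{4.6}
$$

The summand indexed by $w$ is called the *release term* of $w$. Let $f$ be any concave function with 1-Lipschitz gradient $g=(g_x,g_t)$ such that $\|g-\nabla f_0\|\le\zeta$ on $\Omega$. The positive parameters

$$
\varepsilon_1>a_1>\varepsilon_2>a_2>\dots>a_{K-1}>\varepsilon_K>\zeta \tag{4.7}
$$

are chosen in this order, each sufficiently small in terms of its predecessors.

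First we take $\varepsilon_1$ so small that the following hold on $\Omega$.

(a) The expression in parentheses in the release term of $w$ is negative when $\|t-w\|_1\ge\gamma/4$. In particular, the release terms have disjoint supports.

(b) $\nabla f_0$ has Lipschitz constant less than 1, also on a neighbourhood of $\Omega$. Indeed, by (a), the first sum in (4.6) contributes $\kappa+O(\varepsilon_1)$. The second contributes $O(\varepsilon_1)$.

(c) $\|g\|\le\gamma$ and $\Lambda\|g\|<\gamma/4$. This is possible because $\|g\|=O(\varepsilon_1)$. So every step of a $\Lambda$-gradient run is shorter than $\gamma/4$.

(d) $\sqrt m\,\varepsilon_k\|\nabla A_k\|\le1$ and $2\Lambda\varepsilon_k^2A_k^2\le D\rho$ for all $k$.

The gradient of $f_0$ depends continuously on the parameters, uniformly on $\Omega$. We may therefore compute $g$ as if all parameters after a given one in (4.7) were zero. The resulting error can be made as small as we wish in terms of that parameter and its predecessors. We impose finitely many conditions of this kind below, none of which depends on the run.

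The arrival sets $X_k$ and the exit sets $Y_k$ are

$$
\begin{aligned}
X_{2i-1}&=B(p_i,2\rho), & Y_{2i-1}&=\{x\in B(p_i,18\rho):4\rho\le\xi_i(x)\le6\rho\},\\
X_{2i}&=\{x\in B(p_i,19\rho):\xi_i(x)\ge3\rho+m\gamma\}, & Y_{2i}&=B(p_{i+1},\rho).
\end{aligned}
$$

Since $\rho=(m+6)\gamma$, every point within $6\gamma$ of $Y_k$ belongs to $X_{k+1}$ for $k<K$. The next two lemmas concern an arbitrary $\Lambda$-gradient run for $f$.

**LEMMA 4.1:** *If an iterate belongs to $X_k\times\{w_k\}$, then, after finitely many Armijo steps in $G_k$, the run makes an exit from a point of $Y_k\times\{w_k\}$.*

*Proof:* Let $k\in\{2i-1,2i\}$, and abbreviate $A=A_k$, $\varepsilon=\varepsilon_k$, $\xi=\xi_i$. Define a compact set $Z$, with $X_k\subset Z\subset C_i$, by

$$
Z=\begin{cases}\{x\in B(p_i,18\rho):-2\rho\le\xi(x)\le6\rho\}, & k=2i-1,\\[2pt] \{x:\operatorname{dist}(x,[p_i,p_{i+1}])\le30\rho,\ \xi(x)\ge3\rho+m\gamma\}, & k=2i.\end{cases}
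$$

On $Z\times\{w_k\}$ we have $h_l\le0$ for $l\le k-2$. This follows from (4.5) and, when $k=2i$ and $l=2i-2$, from the definition of $Z$. By (a) and (4.5), the parameters $\varepsilon_l$ with $l<k$ have no effect there either.

Let $b=a_{k-1}(h_{k-1})_+$, with $b=0$ if $k=1$. On $G_k$, $b$ vanishes for $\xi\ge3\rho$ if $k$ is odd, and for $\xi\ge8\rho$ if $k$ is even. Let $\nu\in\{\pm1\}^m$ be the gradient of $\|t-w_k\|_1$, which points into the box. On $Z\times\{w_k\}$,

$$
g_x=b\,u_i-\kappa\varepsilon^2A\nabla A,\qquad g_t=\Big(\frac{\kappa\varepsilon A}{\sqrt m}-b\Big)\nu, \tag{4.8}
$$

up to errors of norm at most $\delta$. Here $\delta$ can be made arbitrarily small after $\varepsilon_k$ is fixed.

We first determine where an exit occurs. At the points of $Z$ with $\xi\le9\rho$ we have $\langle u_i,-\nabla A\rangle>0$. These include all points with $b>0$. Hence, throughout $Z$,

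$$
\|g_x\|\ge\kappa\varepsilon^2A\|\nabla A\|-\delta,\qquad\|g_I^c\|\le\kappa\varepsilon A+\delta. \tag{4.9}
$$

Where $b=0$, the reverse inequalities hold with the sign of $\delta$ changed.

By (c), the test of Algorithm 2.1 reads $\|g_I^c\|^2>2D\|g_x\|$. That of Algorithm 2.2 reads $\|g_I^c\|^2>(2D-\|g_x\|)\|g_x\|$. The latter implies $g_I^c\ne0$, and the additional feasibility requirement holds because $\operatorname{dist}(x,\partial Q)>\gamma$.

Put $q=2D\|\nabla A\|/(\kappa A)$. For odd $k$, $q=2D|\psi'(\xi)|/(\kappa\psi(\xi))$. For even $k$, $q=4\|x-p_{i+1}\|/(\kappa\rho)$. By (4.3) and the choice of $\kappa$, there is $\chi>0$, depending only on $D$ and $\rho$, for which the following holds on $Z$.

| | $q\ge1+\chi$ when | $q\le1-\chi$ and $b=0$ when |
|---|---|---|
| $k$ odd | $\xi\le4\rho$ | $\xi\ge5\rho$ |
| $k$ even | $x\notin B(p_{i+1},\rho)$ | $x\in B(p_{i+1},\rho/8)$ |

Take $\varepsilon_1$ so small that also $(1+\chi)(2D-\|g_x\|)\ge(1+\chi/2)2D$ on $\Omega$. For small $\delta$, (4.9) and its reverse show that both tests fail in the first column and are satisfied in the second. Thus an exit from $Z\times\{w_k\}$ can occur only with $x\in Y_k$. By (c), every other iteration from this set is an Armijo step that stays in $G_k$. It remains to show that these steps keep $x$ in $Z$ and are finite in number.

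*Case 1: $k$ is odd.* Up to the error $\delta$, $g_x$ is a multiple of $u_i$ with coefficient at least $2D\kappa\varepsilon^2$. For small $\delta$, each Armijo step therefore increases $\xi$ by at least half its length. By (2.6), it also increases $\xi$ by at least a fixed positive amount. No such step is taken from $\xi\ge5\rho$, so $\xi$ stays below $6\rho$. The steps have total length at most $16\rho$, and $x$ stays in $Z$ until an exit occurs.

*Case 2: $k$ is even.* Write $p=p_{i+1}$. An Armijo step starts outside $B(p,\rho/8)$ and has the form

$$x^+=x+\lambda\mu(p-x)+\lambda b\,u_i+\lambda o,\qquad\|o\|\le\delta.$$

Here $\mu=2\kappa\varepsilon^2A^2/(D\rho)\ge\mu_0:=2\kappa\varepsilon^2/(D\rho)$, and $\lambda\mu\le1$ by (d).

Consider any initial sequence of such steps, all starting in $Z$. For small $\delta$, a step from $\xi\le9\rho$ increases $\xi$ by at least $\lambda b$. A step from $\xi>9\rho$ ends at $\xi>8\rho$. So $\xi\ge3\rho+m\gamma$ is preserved, the steps with $b>0$ come first, and

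$$\sum\lambda b\le6\rho .$$

If $\delta\le\mu_0\rho/16$, then

$$\|x^+-p\|\le\|x-p\|+\lambda b-\lambda\mu_0\rho/16 .$$

Consequently $\sum\lambda\le T:=16(\operatorname{diam}Q+6\rho)/(\mu_0\rho)$. We also require $\delta\le\rho/T$.

Moving towards $p$ does not increase the distance to the segment $[p_i,p]$. At the end of the sequence this distance is therefore at most $19\rho+6\rho+\rho<30\rho$. By induction, $x$ stays in $Z$, and by (2.6) there are at most $T/\lambda_0$ steps.

In both cases, (4.9) shows that $g_x\ne0$ outside the region of the second column, so the run does not stop before the exit. $\square$

**LEMMA 4.2:** *If $k<K$ and the run makes an exit from a point of $Y_k\times\{w_k\}$, then a later iterate belongs to $X_{k+1}\times\{w_{k+1}\}$.*

*Proof:* Let $k\in\{2i-1,2i\}$ and $S=\operatorname{supp}v_i$. The vertices $w_k$ and $w_{k+1}$ differ in all coordinates of $S$, and both vanish outside $S$. We call $(w_{k+1})_j$ the *target* of $t_j$. Consider

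$$V=\{(x,t)\in\Omega:\operatorname{dist}(x,Y_k)\le6\gamma,\ \ t_j\le\gamma/2\text{ for }j\notin S\}.$$

On $V$, the release terms of $v_1,\dots,v_{i-1}$ vanish, by (4.4) and (a). If $k$ is odd, then $x\in C_i$ and $\xi_i(x)\ge3\rho+m\gamma$. If $k$ is even, then $x\in C_{i+1}$. In both cases it follows, using (4.5), that no parameter preceding $\varepsilon_k$ affects the gradient on $V$. Also $h_k\ge\rho$ on $V$.

Put

$$b=a_kh_k\ge a_k\rho,\qquad r=\frac\kappa{\sqrt m}\Big(\varepsilon_kA_k-\frac{\|t-w_k\|_1}{\sqrt m}\Big)_+ .$$

Choose the parameters following $a_k$ so that they change $g$ by at most $a_k\rho/3$. Differentiating (4.6) and using (d), we obtain three facts on $V$:

- $\|g_x\|\le r+4b/3$.
- For $j\in S$, $(g_t)_j$ points from $(w_k)_j$ to the target, and $|(g_t)_j|\ge r+2b/3\ge\|g_x\|/2$.
- For $j\notin S$, $(g_t)_j\le r-2b/3$.

In any iteration, including a further exit, each coordinate $z_j$ is either unchanged or moved by $\lambda g_j$, truncated at a bound. Whenever $x$ moves, all free coordinates are moved in this way.

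We follow the run as long as it is in $V$ and $t\ne w_{k+1}$. The initial exit frees every $t_j$ with $j\in S$. Such a coordinate then moves monotonically, remains free until it reaches its target, and stays there afterwards. A coordinate with $j\notin S$ can increase only if $r>0$, which requires $t_j<\gamma/4$. By (c), it never exceeds $\gamma/2$.

Fix $j_0\in S$. Before $t_{j_0}$ reaches its target, $x$ moves at most twice as far as $t_{j_0}$ in each iteration. Including the iteration of arrival, $x$ travels at most $2\gamma+\gamma/4$.

From then on $r=0$, by (a). A coordinate of $t$ that is at its target stays there. Every other coordinate of $t$ is free, and its gradient component points to the target and has modulus at least $2b/3\ge\|g_x\|/2$. So $x$ travels at most another $2\gamma+\gamma/4$ until all targets are reached. The total is less than $6\gamma$. By induction, the run stays in $V$ up to and including its arrival at $t=w_{k+1}$.

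Suppose that it never arrives. It cannot stop, since $g_p\ne0$. By Theorem 3.1 it makes finitely many exits. Only exits increase the dimension of the face, so it also makes finitely many boundary steps. Hence it makes infinitely many Armijo steps. Each of these moves $t_{j_0}$, or after its arrival every coordinate not yet at its target, towards the target by at least $2\lambda_0a_k\rho/3$. This is impossible.

At arrival, $x$ is within $6\gamma$ of $Y_k$, and so it belongs to $X_{k+1}$. $\square$

**LEMMA 4.3:** *Let $M\ge4$ and let $N$ be given by (4.1). Some box $Q\subset\mathbb R^\eta$ has in its interior a $2D$-chain of length $N$, where $D=\operatorname{diam}(Q)/M$.*

*Proof:* The inequalities (2.7) are strict, so a chain in the closed box can be contracted into the interior. Let $Q$ be centred at $0$, with circumradius $R$, and put

$$\Phi(p,p')=\big|\,\|p\|^2-\|p'\|^2\big|+\|p-p'\|^2 .$$

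Order a finite set of nonzero points of $Q$ by nonincreasing norm and take $u_i=-p_i/\|p_i\|$. For $i<j$,

$$\langle u_i,p_j-p_i\rangle=\frac{\Phi(p_i,p_j)}{2\|p_i\|}.$$

Since $2D=4R/M$, it suffices that $\Phi>8R^2/M$ for all pairs of distinct points. We treat the three terms of (4.1) separately.

*First term.* Take $Q=[-1,1]^\eta$ and $r^2=8\eta/M$. Integrating the standard Gaussian density over a ball of radius $\sqrt\eta$ in $\mathbb R^d$ gives

$$\omega_d\le e^{\eta/2}(2\pi/\eta)^{d/2}.$$

In particular, $B(0,\sqrt\eta/5)$ has volume less than 1. So $Q'=\{p\in Q:\|p\|\ge\sqrt\eta/5\}$ has volume at least $2^{\eta-1}$.

Choose a maximal subset of $Q'$ with $\Phi>r^2$ for all pairs. It is finite by compactness. Every $p'\in Q'$ satisfies $\Phi(p,p')\le r^2$ for some chosen $p$, and hence

$$\|p'-p\|\le r,\qquad|\langle p,p'-p\rangle|\le r^2/2 .$$

For given $p$, these inequalities define a set of volume at most $5\omega_{\eta-1}r^{\eta+1}/\sqrt\eta$. The number of chosen points is therefore at least

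$$\frac{2^{\eta-1}\sqrt\eta}{5\omega_{\eta-1}r^{\eta+1}}\ge\frac{\pi\sqrt e}{10\sqrt\eta}\Big(\frac M{4\pi e}\Big)^{\frac{\eta+1}2}\ge\frac1{2\sqrt\eta}\Big(\frac M{35}\Big)^{\frac{\eta+1}2}.$$

*Second term.* For vertices of $[-1,1]^\eta$, $\Phi$ is four times the Hamming distance. Choose a maximal set of vertices with mutual Hamming distances greater than $2\eta/M$. By Hoeffding's inequality [14], a Hamming ball of that radius contains at most a fraction $\exp(-2\eta(1/2-2/M)^2)$ of all vertices. So the set has at least $\exp(\eta(1-4/M)^2/2)$ elements.

*Third term.* Let $2^k\le\eta+1<2^{k+1}$, so that $2^k\ge\eta/2+1$. Delete the constant column of Sylvester's Hadamard matrix of order $2^k$, and append $\eta+1-2^k$ entries $1/\eta$ to each row. The rows are vertices of

$$[-1,1]^{2^k-1}\times[-1/\eta,1/\eta]^{\eta+1-2^k}$$

with negative mutual scalar products. For them $\Phi>2R^2\ge8R^2/M$. $\square$

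*Proof of Theorem 4.1:* The starting point lies in $X_1\times\{w_1\}$. Applying Lemmas 4.1 and 4.2 alternately, we obtain successive exits from $G_1,\dots,G_{2N-1}$. The $N$ faces with odd index all equal $\operatorname{int}Q\times\{0\}$. So (ii) holds for every concave $f$ whose gradient is 1-Lipschitz and within $\zeta$ of $\nabla f_0$.

By (b), we can obtain a $C^\infty$ strongly concave function of this kind, with gradient within $\zeta/2$ of $\nabla f_0$, by mollifying $f_0$ and subtracting a small multiple of $\|z\|^2$. For a face of dimension $d\ge1$, the projection of its gradient onto the directions of the face maps the relative boundary to a set of $d$-dimensional measure zero. Adding almost any sufficiently small linear function therefore makes the problem nondegenerate. $\square$

*Proof of Theorem 4.2:* Apply Theorem 4.1 to the chain of Lemma 4.3. $\square$

*Remarks:* (i) The basic implementation satisfies the hypotheses of Theorems 3.1, 3.2 and 4.2. This proves the three regimes stated in the Introduction. They hold equally for every implementation whose runs are $\beta$-regular $\Lambda$-gradient runs, with $\beta$ and $\Lambda$ fixed.

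(ii) The constants of Theorem 3.2 do not depend on $\theta$ or $\alpha$, and in that form the theorem needs regularity. To see this, let $p_1,\dots,p_N$ be only a $D$-chain in $\operatorname{int}Q$. Choose a smooth convex $\psi_0$ with $\psi_0(0)>D$ and $\psi_0'(0)=-1$ that vanishes from $\min_{i<j}\xi_i(p_j)$ on. For small $\tau>0$, the function $\varphi=-\sum_i\tau^i\psi_0(\xi_i)$ satisfies

$$\varphi(p_{i+1})-\varphi(p_i)>D\|\nabla\varphi(p_i)\|.$$

Take $f=bt+\varepsilon\varphi(x)$ on $Q\times[0,1]$, with first $b>0$ and then $\varepsilon>0$ small. Algorithm 2.1 may exit from $(p_i,0)$ to a point $(p_i,t_i)$ with

$$D\varepsilon\|\nabla\varphi(p_i)\|<bt_i<\varepsilon\big(\varphi(p_{i+1})-\varphi(p_i)\big).$$

The move from there to $(p_{i+1},0)$ increases $f$, so it is an admissible Armijo step once $\theta$ and $\alpha$ are small enough. By Lemma 4.3 with $2M$ in place of $M$, such runs can make exponentially many exits for every $M>2$.

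## 5. FINAL REMARKS

Among bounds that depend only on $\eta$ and $M$, as (1.2) does, Theorem 3.1 is optimal up to a factor $C^\eta$. The best constant multiplying $M$ lies between $1/35$ and $2$, and we have not determined it. For $M=100$, Theorem 4.2 gives at least $1.69^{\eta+1}/(2\sqrt\eta)$ exits from one face. For the basic implementation, $M=4$ is the largest value that admits a bound polynomial in $\eta$.

The examples are badly conditioned, and this cannot be avoided. Suppose that $f$ is $\mu$-strongly concave, that $M\ge2$, and that a face is left $N\ge2$ times. Use the notation of Lemma 3.1. If $\|d_1\|\ge2LMD$, then all $\|d_i\|\ge\|d_1\|/2$, and (2.4) and (3.1) give $N\le2M+1$. Otherwise $\Delta_1\le2LM^2D^2$, while strong concavity gives $\Delta_{N-1}>D\|d_{N-1}\|>\mu D^2/2$, and the geometric decrease in (3.1) applies. In both cases

$$N\le2+M\ln(4M^2L/\mu).$$

The lower bounds are thus compatible with the good practical results for large $M$ reported in [10].

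Our construction uses a box that is thin in $O(\eta\log M)$ directions. It does not cover conjugate gradient or Newton directions inside the faces, nor line searches with unbounded multipliers. We leave open the worst case for those implementations, and the growth in $M$ for gradient runs when the total number of variables is fixed.
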